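# Self-Contained Clusters in Uncertain Graphs: The k-Center Optimum Can Fall to Its k-th Power

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $k$-center problem on an undirected graph with independent uncertain edges, the paths that connect a node to its center may run through other clusters. We ask what is lost if they must stay inside the node's own cluster.

Let $k^*=k$ for odd $k$ and $k^*=k+1$ for even $k$. We show that any $k$-clustering of value $q$ can be turned, by merging clusters, into one whose inside value is at least $180^{-k}q^{k^*}$, whatever the size of the graph. The exponent is optimal for odd $k$ and within one of optimal for even $k$. Indeed, for every $K\ge k\ge 2$ and $\epsilon>0$, some outerplanar graph has $k$-center optimum at least $q-\epsilon$, yet none of its clusterings with at most $K$ clusters has inside value above $q^k$. For every fixed $k\ge2$, it is also NP-hard to approximate the best inside value to any exponent below $k$. Finally, on an $n$-node graph, any prescribed centers admit a partition in which every node keeps a $2^{-O(\log^3 n)}$ fraction of its connection probability.

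## 1. INTRODUCTION

Ceccarello et al. [5] and Han et al. [13] cluster an uncertain graph by partitioning its nodes into $k$ clusters, each with a center. Their $k$-center objective is the smallest probability that a node is connected to its center. This probability is computed in the whole graph, so a cluster may owe its quality to nodes that belong to other clusters.

For shortest-path distances this makes no difference. If nodes join their nearest centers and ties are broken consistently, every cluster contains a shortest path from each member to its center. Connection probability, however, comes from many alternative paths, and two clusters may need the same relay nodes. We therefore ask:

*If an uncertain graph has a good $k$-clustering, does it have one whose clusters are good on their own?*

**Applications.** The question arises whenever clusters are used separately, as in two of the applications proposed in [13].

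1) *Sensor networks.* If each sink runs its cluster on its own channel, a sensor cannot use relays in other clusters.

2) *Protein complexes.* A predicted complex should be held together by interactions among its own proteins.

**Limitations of Prior Art.** The guarantees in [5, 13] do not even ensure that a cluster induces a connected subgraph. Connected $k$-center algorithms [6, 10] ensure one internal path to each node, but do not control the reliability of the cluster. We know of no earlier bound for $k$-center with connection probabilities measured inside the clusters.

**Contributions.** Let $\mathrm{OPT}^c_k$ be the usual optimum, and let $\mathrm{OPT}^s_k$ be the *self-contained* optimum, in which paths must stay inside clusters. Put $k^*=2\lfloor k/2\rfloor+1$.

First, we prove that $\mathrm{OPT}^s_k\ge 180^{-k}(\mathrm{OPT}^c_k)^{k^*}$. The proof is a merging algorithm that only reads connection probabilities between centers, and it also works from samples (Theorems 1 and 2). The bound is independent of $n$ because of the recently proved Kozma–Nitzan inequality.

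Second, we show that the exponent cannot be less than $k$, even on outerplanar graphs, and even if we allow any number of clusters that does not grow with $n$ (Theorem 3). The obstruction is a highly reliable subgraph whose two ends cannot be separated by a small number of reliable clusters.

Third, for fixed $k\ge 2$, $\alpha<k$ and $\gamma>0$, it is NP-hard to attain the value $\gamma(\mathrm{OPT}^s_k)^\alpha$ (Theorem 4). For fixed odd $k$, the best exponent achievable in polynomial time with a connectivity oracle is thus exactly $k$, unless P=NP.

Fourth, the loss never exceeds a factor $2^{O(\log^3n)}$. This holds node by node and for any prescribed centers, so it also applies to $k$-median (Theorem 5).

**Table 1: The two objectives compared, with $q=\mathrm{OPT}^c_k$ and $k\ge2$**

| | Whole-graph paths | Self-contained (this work) |
|---|---|---|
| Optimum on the worst graph | $q$ | between $180^{-k}q^{k^*}$ and $q^k$ |
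| Value found in time $\mathrm{poly}(n,1/q)$ | $(1-\epsilon)q^2$ [13] | $180^{-k}(q^2/3)^{k^*}$ |
| Fixed $k$, with an oracle | exact, by enumeration | exponent $k^*$; NP-hard below $k$ |

## 2. PRELIMINARIES

### 2.1 Problem Definition

An uncertain graph $G=(V,E,p)$ is an undirected graph with $n$ nodes in which each edge $e$ is present independently with probability $p(e)\in(0,1]$. We write $u\sim v$ if a path of present edges joins $u$ and $v$, and $u\sim T$ if $u\sim t$ for some $t\in T$. For $S\subseteq V$, the symbol $\Pr_S$ denotes probability in the induced uncertain graph $G[S]$. We abbreviate $S\cup\{w\}$ to $S+w$.

A $k$-clustering $A$ is a partition $Q_1,\dots,Q_k$ of $V$ with centers $c_i\in Q_i$. Define

$$KC(A)=\min_i\min_{v\in Q_i}\Pr[c_i\sim v],\qquad SC(A)=\min_i\min_{v\in Q_i}\Pr\nolimits_{Q_i}[c_i\sim v].$$

The usual optimum $\mathrm{OPT}^c_k$ is the maximum of $KC(A)$ over all $k$-clusterings.

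DEFINITION 1. *The self-contained $k$-center problem is to maximize $SC(A)$ over clusterings with at most $k$ clusters. Its optimal value is $\mathrm{OPT}^s_k$.*

Making a non-center into a singleton cluster never decreases $KC$, so $\mathrm{OPT}^s_k\le \mathrm{OPT}^c_k$.

### 2.2 Existing Tools

We use three inequalities, each valid in every finite uncertain graph.

**Harris [14].** Increasing events are positively correlated. In particular,

$$\Pr\nolimits_S[u\sim w]\ \ge\ \Pr\nolimits_S[u\sim v]\cdot\Pr\nolimits_S[v\sim w].\tag{1}$$

**Van den Berg–Kesten (BK) [2].** The probability that two increasing events are witnessed by disjoint sets of present edges is at most the product of their probabilities.

**Kozma–Nitzan.** For all nodes $u,c$ and every nonempty $T\subseteq V$,

$$\Pr[u\sim c]\ \ge\ \Pr[u\sim T]\cdot\min_{t\in T}\Pr[t\sim c].\tag{2}$$

This is Conjecture 1 of [18]. It was first proved by AI systems in 2026. See [3, Theorem 1] for a proof and the history, and [12, 17] for other proofs.

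## 3. SOLVING THE SELF-CONTAINED K-CENTER PROBLEM

Section 3.1 presents the merging algorithm, and Section 3.2 implements it by sampling.

### 3.1 An Algorithm with an Oracle

Fix a $k$-clustering $A$ and a number $q$ with $0<q\le KC(A)$. Let

$$w_{ij}=\Pr[c_i\sim c_j]/q^2 .$$

These weights control how much a union of clusters depends on the rest of the graph.

LEMMA 1. *Let $I\subseteq\{1,\dots,k\}$, $S=\bigcup_{i\in I}Q_i$ and $\lambda_i=\sum_{j\notin I}w_{ij}$. For $i,j\in I$ and $v\in Q_i$,*

$$\Pr\nolimits_S[c_i\sim v]\ge q(1-\lambda_i),\qquad \Pr\nolimits_S[c_i\sim c_j]\ge q^2(w_{ij}-\lambda_i\lambda_j).$$

PROOF. For $l\notin I$, apply (2) with $u=c_i$, $c=c_l$ and $T=Q_l$. This gives $\Pr[c_i\sim Q_l]\le qw_{il}$, and hence $\Pr[c_i\sim V\setminus S]\le q\lambda_i$.

If $c_i\sim v$ holds in $G$ but not in $G[S]$, then $c_i\sim V\setminus S$. This proves the first bound.

If $c_i\sim c_j$ holds in $G$ but not in $G[S]$, split a simple connecting path at a node outside $S$. The two pieces are disjoint witnesses of $c_i\sim V\setminus S$ and $c_j\sim V\setminus S$. By BK, this has probability at most $q^2\lambda_i\lambda_j$. □

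Using (1) and a union bound in place of (2) would lose a factor $|Q_l|$.

Lemma 1 suggests merging clusters whose weight exceeds a threshold. A uniform threshold would have to be polynomially small in $k$, which would cost a factor $k^{O(k)}$. We therefore lower the threshold only where many centers lie close together. For a graph $H$ on $\{1,\dots,k\}$, define

$$s_H(i)=\sum_{j=1}^k2^{-\mathrm{dist}_H(i,j)},\qquad\text{where }2^{-\infty}=0 .$$

Then $1\le s_H(i)\le k$. Adding edges never decreases $s_H$, and adjacent vertices $i,j$ satisfy $s_H(j)\ge s_H(i)/2$.

To prepare for sampling, we allow inexact input. A symmetric function $\hat\tau\ge 0$ with $\hat\tau(v,v)=1$ is *$z$-accurate* if

$$\hat\tau(u,v)\le\Pr[u\sim v]\le2\hat\tau(u,v)+z\quad\text{for all }u,v .$$

A connectivity oracle, which returns $\Pr[u\sim v]$, is $0$-accurate. Put $\hat w_{ij}=\hat\tau(c_i,c_j)/q^2$. An edge $ij$ of $H$ is *supported* if

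$$\hat w_{ij}\ \ge\ \frac1{200\,s_H(i)\,s_H(j)} .\tag{3}$$

**Algorithm 1: Merge$(A,q,\hat\tau)$**

```
1  H ← the complete graph on {1, ..., k}
2  while H has an unsupported edge do delete one such edge
3  foreach connected component I of H do
4      choose a root i ∈ I of minimum eccentricity in H[I]
5      output the cluster ∪_{j∈I} Q_j with center c_i
```

THEOREM 1. *Let $0<q\le KC(A)$, and let $\hat\tau$ be $z$-accurate with $z\le q^2/(100k^2)$. Then* Merge *returns a clustering $A'$ with at most $k$ clusters and*

$$SC(A')\ge180^{-k}q^{k^*}.$$

*In particular, every uncertain graph satisfies $\mathrm{OPT}^s_k\ge180^{-k}(\mathrm{OPT}^c_k)^{k^*}$.*

PROOF. Suppose that all edges of a graph $H'$ are supported in $H'$. They are then supported in every supergraph of $H'$, so Line 2 never deletes one of them. The final graph $H$ therefore contains every such $H'$. Write $s_i=s_H(i)$, fix a component $I$, and take $S$ and $\lambda_i$ as in Lemma 1.

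*Bounding $\lambda_i$.* Fix $i\in I$. List the indices outside $I$ as $j_1,j_2,\dots$ in non-increasing order of $\hat w_{ij}$. Add the edges $ij_1,\dots,ij_t$ to $H$. The value of $s$ becomes at least $s_i+t/2$ at $i$, and at least half of that at each new neighbor.

If $\hat w_{ij_t}\ge 1/(100(s_i+t/2)^2)$, all edges of the enlarged graph would be supported, contradicting the maximality of $H$. Therefore

$$\sum_{j\notin I}\hat w_{ij}\le\frac1{100}\int_0^\infty\frac{dt}{(s_i+t/2)^2}=\frac1{50s_i}.$$

Since $w_{ij}\le2\hat w_{ij}+1/(100k^2)$ and $s_i\le k$, we obtain $\lambda_i\le1/(20s_i)$.

*Crossing one edge.* For $i\in I$ and $v\in Q_i$, Lemma 1 now gives $\Pr_S[c_i\sim v]\ge 19q/20$. For an edge $ij$ of $H[I]$, Lemma 1 and (3) give

$$\Pr\nolimits_S[c_i\sim c_j]\ge q^2\Big(\frac1{200s_is_j}-\frac1{400s_is_j}\Big)\ge\frac{q^2}{800s_j^2}.\tag{4}$$

*Following a shortest path.* A connected graph on at most $k$ vertices has radius at most $\lfloor k/2\rfloor$. So for $j\in I$, a shortest path $i_0,\dots,i_r=j$ from the root has $r\le\lfloor k/2\rfloor$.

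For each $x\in I$ we have $\mathrm{dist}_H(i_a,x)\ge|a-\mathrm{dist}_H(i_0,x)|$. Thus $x$ contributes at most $3$ to $\sum_as_{i_a}$, and this sum is at most $3k$. If $r\ge1$, the AM–GM inequality gives

$$\prod_{a=1}^rs_{i_a}\le(3k/r)^r\le6^{k/2},$$

because $(3k/r)^r$ is increasing for $0<r\le k/2$. The bound $6^{k/2}$ also holds for $r=0$. By (1) and (4), every $v\in Q_j$ satisfies

$$\Pr\nolimits_S[c_{i_0}\sim v]\ \ge\ \frac{19}{20}\,q^{2r+1}\,800^{-k/2}\,6^{-k}\ \ge\ 180^{-k}q^{k^*},$$

since $6\sqrt{800}<170<\frac{19}{20}\cdot180$. □

With an oracle, we can enumerate all center sets to find an optimal $A$. The bound $180^{-k}(\mathrm{OPT}^c_k)^{k^*}$ is then attained deterministically in time $n^{k+O(1)}$.

### 3.2 Algorithms without an Oracle

Sampling gives nearly the same guarantee and needs no advance knowledge of the optimum.

THEOREM 2. *Suppose $\mathrm{OPT}^c_k>0$, and let $\delta\in(0,1)$ and $\beta\in\{1,2\}$. There is a sampling algorithm that, with probability at least $1-\delta$, returns a clustering $A'$ with at most $k$ clusters and*

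$$SC(A')\ge180^{-k}\big((\mathrm{OPT}^c_k)^\beta/3\big)^{k^*}.$$

*On this event, its running time is $\mathrm{poly}(n,1/\mathrm{OPT}^c_k,\ln\frac1\delta)$ for $\beta=2$, and $n^k$ times such a polynomial for $\beta=1$.*

PROOF. Let $\tau=\Pr[u\sim v]$, and let $X$ be the frequency of $u\sim v$ in $N$ independent samples of $G$. With $t=(\tau+z)/3$, Bernstein's inequality gives

$$\Pr[|X-\tau|\ge t]\le2\exp\Big(-\frac{Nt^2}{2\tau+2t/3}\Big)\le2e^{-Nz/20}.$$

Outside this event, $\hat\tau(u,v)=\max\{0,(3X-z)/4\}$ satisfies $\hat\tau\le\tau\le2\hat\tau+z$. So $\lceil 20z^{-1}\ln(n^2/\delta')\rceil$ samples give $z$-accurate estimates with probability at least $1-\delta'$.

In round $i=1,2,\dots$, compute such estimates with $z=2^{-i}$ and $\delta'=2^{-i}\delta$. Assume from now on that all rounds are accurate. In each round, choose a set $C$ of $k$ centers as described below, and assign each other node to its best estimated center. The resulting clustering $A$ satisfies

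$$KC(A)\ \ge\ q:=\min_v\max_{c\in C}\hat\tau(c,v).$$

For $\beta=1$, choose $C$ to maximize $q$ by enumeration. Then $\mathrm{OPT}^c_k\le2q+z$.

For $\beta=2$, use farthest-first traversal [11, 13]: repeatedly add a non-center $v$ that minimizes $\max_{c\in C}\hat\tau(c,v)$. The case $k=n$ is trivial. Otherwise, the $k$ centers and the next node to be chosen have pairwise estimates at most $q$. Two of these nodes share an optimal cluster, so (1) gives $(\mathrm{OPT}^c_k)^2\le2q+z$.

Stop at the first round with $z\le q^2/(100k^2)$ and call Merge. At that point $(\mathrm{OPT}^c_k)^\beta\le2q+z\le3q$, so Theorem 1 gives the stated value. The stopping rule is met once $z\le(\mathrm{OPT}^c_k)^{2\beta}/(900k^2)$, because then $q\ge(\mathrm{OPT}^c_k)^\beta/3$. This bounds the running time. □

Replacing the sampling step by the reliability approximation scheme of Feng, Fu and Guo [7] gives $0$-accurate estimates, and removes $1/\mathrm{OPT}^c_k$ from the running time.

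## 4. HARDNESS OF A BETTER EXPONENT

Merge may put a long row of clusters into a single cluster. One would expect to do better by cutting the row into short pieces. We now show that this can be impossible.

### 4.1 Cables

Fix $\eta\in(0,1)$. A *cable* has two *ends*, and its remaining nodes form its *interior*.

- A cable of level $0$ is a single edge of probability $1-\eta$.
- A cable of level $L\ge 1$ consists of two cables of level $L-1$, called its *halves*, joined in series at a *midpoint*. It has one more edge, which joins its ends and has probability $\frac{1-\eta}{2-\eta}$.

A cable of level $L$ is outerplanar and has $2^L+1$ nodes. It is the hierarchical network studied by Boettcher, Singh and Ziff [4], started at a fixed point of their recursion. Whenever we use a cable in a larger graph, its interior nodes have no further edges.

LEMMA 2. *In a cable of level $L$, the ends are connected with probability exactly $1-\eta$. Each node is connected to at least one end with probability at least $1-L\eta^2$.*

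PROOF. Both claims hold for $L=0$. By induction, the ends are disconnected with probability $(1-(1-\eta)^2)/(2-\eta)=\eta$.

Suppose that a node reaches an end of its own half, and that at least one of the two halves connects its ends. Then the node reaches an end of the whole cable. So the failure probability is at most $(L-1)\eta^2+\eta^2$. □

Thus each level costs a node only $\eta^2$, because a midpoint has two ways out. Along a cluster boundary it has only one, and the cost rises to $\eta$. The next lemma shows that a boundary can escape this cost only by repeatedly creating new clusters.

LEMMA 3. *Let $h\ge1$ and $j\ge0$ be integers, and let $A$ be a clustering with $SC(A)^2>(1-\eta)^h$. If the ends of a cable of level $L\ge2hj$ lie in different clusters, then at least $2^j-1$ clusters lie entirely in its interior.*

PROOF. By (1), any two nodes $u,v$ of a cluster $Q$ satisfy

$$\Pr\nolimits_Q[u\sim v]\ge SC(A)^2>(1-\eta)^h .\tag{5}$$

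In particular, every cluster induces a connected subgraph.

We use induction on $j$, the case $j=0$ being trivial. Let the ends be $a\in X$ and $b\in Y$, where $X\ne Y$ are clusters. We maintain a current subcable with ends $x\in X$ and $y\in Y$, starting from $(x,y)=(a,b)$. Let $m$ be its midpoint. If $m\in X$, we pass to the half with ends $(m,y)$ and say that $x$ *moves*. If $m\in Y$, we pass to the half with ends $(x,m)$ and say that $y$ moves. Otherwise we stop.

Suppose $m\in X$. A simple path from $m$ to $a$ in $G[X]$ avoids $y$. It must therefore first cross the half with ends $(x,m)$ from $m$ to $x$, and then continue from $x$ to $a$. By BK and Lemma 2,

$$\Pr\nolimits_X[a\sim m]\le(1-\eta)\Pr\nolimits_X[a\sim x].$$

By (5), $x$ moves fewer than $h$ times. The same holds for $y$.

So, after at most $2h-2$ moves, we stop at a midpoint $m$ that belongs to a third cluster. This cluster is connected and avoids $x$ and $y$, so it lies in the interior. Each half of the current subcable has level at least $2h(j-1)$ and has its ends in different clusters. By induction, the interior of each half contains $2^{j-1}-1$ further clusters. The total is at least $1+2(2^{j-1}-1)=2^j-1$. □

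For example, take a single cable of level $2h$ with $h=\lceil\eta^{-3/2}\rceil$, and let $\eta\to0$. By Lemma 2, every node reaches both ends with probability tending to $1$. By Lemma 3, every $2$-clustering with the ends as centers has $SC\le(1-\eta)^{h/2}$, which tends to $0$. So no guarantee independent of $n$ is possible if all the given centers must be kept.

### 4.2 The Gap between the Two Optima

For the rest of this section, fix integers $K\ge k\ge2$ and numbers $0<q'<q<1$. Given $\eta$, let $r$ be the least integer with $(1-\eta)^r\le q$, and put

$$h=2kr,\qquad L=2h\lceil\log_2K\rceil .$$

As $\eta\to0$, we have $r=O(1/\eta)$, $L\eta^2\to0$ and $(1-\eta)^r\to q$. We may therefore fix a rational $\eta$ with

$$(1-L\eta^2)(1-\eta)^r\ge q'.\tag{6}$$

A *chain* of length $t$ consists of $t$ cables of level $L$ in series. The $t+1$ ends of these cables are its *junctions*.

Call a clustering $A$ *good* if it has at most $K$ clusters and $SC(A)>q^k$. A good clustering has $SC(A)^2>q^{2k}\ge(1-\eta)^h$, so it satisfies (5). By Lemma 3, separating the ends of a level-$L$ cable would require at least $2^{\lceil\log_2K\rceil}+1>K$ clusters. Hence:

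$$\text{in a good clustering, all junctions of a chain lie in one cluster.}\tag{7}$$

THEOREM 3. *For all $K\ge k\ge2$ and $0<q'<q<1$, there is an outerplanar uncertain graph with $\mathrm{OPT}^c_k\ge q'$ and $\mathrm{OPT}^s_K\le q^k$.*

PROOF. Take a chain of length $h=2kr$ with junctions $u_0,\dots,u_h$. Choose the centers $u_r,u_{3r},\dots,u_{(2k-1)r}$.

Every node $v$ lies in one of the $r$ cables on one side of some center. It reaches that center if it reaches an end of its own cable and all these $r$ cables connect their ends. By Lemma 2, Harris's inequality and (6), this has probability at least $q'$.

By (7), a good clustering would put $u_0$ and $u_h$ in the same cluster. But $\Pr[u_0\sim u_h]=(1-\eta)^h$, contradicting (5). □

For fixed $q$ and $q'$, one can take $\eta=\Theta(1/(k\log K))$. The graph then has $2^{O(k^2\log^2K)}$ nodes.

### 4.3 Hardness of Approximation

Theorem 3 limits guarantees stated in terms of $\mathrm{OPT}^c_k$. The same exponent limits polynomial-time algorithms that compete only with $\mathrm{OPT}^s_k$.

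THEOREM 4. *Fix $K\ge k\ge2$ and $0<q'<q<1$. It is NP-hard to distinguish $\mathrm{OPT}^s_k\ge q'$ from $\mathrm{OPT}^s_K\le q^k$, even with an oracle for all probabilities $\Pr_S[u\sim v]$.*

*Consequently, for constants $\gamma>0$ and $0\le\alpha<k$, no polynomial-time algorithm always returns a clustering with at most $K$ clusters and $SC\ge\gamma(\mathrm{OPT}^s_k)^\alpha$, unless P=NP.*

PROOF. We reduce from the NP-complete Set Splitting problem [9]. Given a family of nonempty subsets of a finite set $Z$, it asks for a red/blue coloring of $Z$ in which every set of the family has both colors.

Call an edge *certain* if it has probability $1$. A *switch* with terminals $a,b$ is built as follows.

- Each element of $Z$ is a node, joined to $a$ and to $b$ by certain edges.
- For each set $T$ of the family and each $t\in\{a,b\}$, there is a chain of length $h$ with first junction $t$, called the *tail* $(T,t)$. Each of its other junctions is joined to all elements of $T$ by certain edges.

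The graph $G$ consists of $k$ chains of length $2r$, called *segments*, and $k-1$ copies of the switch. The terminals of the $i$th switch are the last junction of segment $i$ and the first junction of segment $i+1$. Since $\eta$, $h$ and $L$ are constants, $G$ has polynomial size.

*A valid coloring gives $\mathrm{OPT}^s_k\ge q'$.* Form one cluster for each segment, centered at its middle junction. In every switch, give the red elements and the tails at $a$ to the cluster of $a$. Give the blue elements and the tails at $b$ to the cluster of $b$. Every element and every tail junction is then joined to its terminal by certain edges inside its cluster.

A node therefore reaches its center if it reaches an end of its own cable, if it has one, and the $r$ cables on its side of the segment all connect their ends. As before, this has probability at least $q'$.

*A good clustering gives a valid coloring.* A path from the first junction of segment $1$ to the last junction of segment $k$ must cross all $h$ cables of the segments. By (5), these two junctions lie in different clusters. By (7), some switch then has terminals $a\in X$ and $b\in Y$ in different clusters $X$ and $Y$.

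Let $T$ be any set of the family. By (7), the last junction $u$ of the tail $(T,a)$ lies in $X$. If $X$ contained no element of $T$ in this switch, every path from $u$ to $a$ in $G[X]$ would cross the whole tail. Then $\Pr_X[u\sim a]\le(1-\eta)^h$, contradicting (5). So $X$ meets $T$, and by symmetry so does $Y$. Coloring the elements in $X$ red and the others blue is valid.

*The oracle can be simulated.* Contract the certain edges of $G[S]$. If $S$ contains an element of a tail's set, all junctions of that tail in $S$ become one node. Otherwise, the tail is attached to the rest of the graph at most at its terminal. So every block of the contracted graph takes its edges from a single cable and has constant size. Connection probabilities are products over blocks, and are computable exactly in polynomial time.

For the last statement, take $q'=q/2$ with $q$ so small that $\gamma(q/2)^\alpha>q^k$. Whenever a valid coloring exists, the algorithm would return a good clustering, from which we read off such a coloring. □

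## 5. KEEPING PRESCRIBED CENTERS

The graphs in Section 4 are large compared with $k$. Some such growth is necessary, because the loss is always at most quasi-polynomial in $n$.

THEOREM 5. *For every nonempty $C\subseteq V$, there is a clustering with center set $C$ in which every cluster $Q$, with center $c$, satisfies*

$$\Pr\nolimits_Q[v\sim c]\ \ge\ n^{-3(1+\log_2n)^2}\,\Pr[v\sim C]\qquad\text{for all }v\in Q .$$

Let $\mu(v)=\Pr[v\sim C]$. Components of $G$ without a center can be assigned arbitrarily, so we assume $\mu>0$. For $u,v\in S$, define

$$\rho_S(u,v)=\Pr\nolimits_S[u\sim v]\,\mu(v)/\mu(u).$$

This quantity is non-decreasing in $S$. By Harris's inequality, $\rho_S\le1$ and $\rho_S(u,w)\ge\rho_S(u,v)\rho_S(v,w)$.

LEMMA 4. *Let $v\in R$, $w\notin R$ and $\rho_{R+w}(v,w)\ge x>0$. There is a set $R'\subseteq R$ containing $v$ such that every $u\in R'$ satisfies $\rho_{R'}(v,u)\ge x/n$ and $\rho_{R'+w}(u,w)\ge x/n$.*

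PROOF. While some $u\in R\setminus\{v\}$ has $\rho_R(v,u)\rho_{R+w}(u,w)<x/n$, delete it from $R$. A simple path from $v$ to $w$ through $u$ splits at $u$ into edge-disjoint pieces, and the first piece avoids $w$. By BK, each deletion therefore lowers $\rho_{R+w}(v,w)$ by less than $x/n$.

There are at most $n-2$ deletions, so $\rho_{R+w}(v,w)\ge x/n$ at the end. The product is then at least $x/n$ for every remaining $u$, including $v$. Both of its factors are at most $1$, so each is at least $x/n$. □

The next lemma adapts the ball-growing argument of network decomposition [1, 19].

LEMMA 5. *Let $C\subseteq B\subseteq V$ and $U=V\setminus B$. There are disjoint sets $T_w\subseteq U$, one for each $w\in B$, that cover at least half of $U$ and satisfy $\rho_{T_w+w}(u,w)\ge n^{-3(1+\log_2n)}$ for all $u\in T_w$.*

PROOF. Let $v\in U$. Splitting a simple path from $v$ to $C$ at its first node in $B$ and applying BK gives

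$$\mu(v)\le\sum_{w\in B}\Pr\nolimits_{U+w}[v\sim w]\,\mu(w).$$

So $\rho_{U+w_v}(v,w_v)\ge1/n$ for some $w_v\in B$. Let $R_v\subseteq U$ be the set given by Lemma 4, for which both bounds are $n^{-2}$.

Process the nodes $w\in B$ in any order. At the turn of $w$, let $U'$ be the set of nodes of $U$ not yet taken. For $j\ge1$, let $D_j$ be the union of all sets $R\subseteq U'$ such that $\rho_{R+w}(u,w)\ge n^{-3j}$ for every $u\in R$. By monotonicity, $D_j$ itself has this property, and $D_1\subseteq D_2\subseteq\cdots$.

Choose the least $j$ with $|D_{j+1}|\le2|D_j|$. Take $T_w=D_j$, and put $T_w^+=D_{j+1}$. Minimality gives $|D_j|\ge2^{j-1}-1$, so $j\le1+\log_2n$.

Since $|T_w^+|\le2|T_w|$, it remains to show that the sets $T_w^+$ cover $U$. Fix $v\in U$. Some $T_w$ meets $R_v$: if $R_v$ is still untouched at the turn of $w_v$, then it is contained in $D_1$. Consider the first such $w$, and let $u\in T_w\cap R_v$. At that turn $R_v\subseteq U'$, so

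$$\rho_{U'+w}(v,w)\ge\rho_{R_v}(v,u)\,\rho_{T_w+w}(u,w)\ge n^{-2-3j}.$$

Lemma 4 now shows that $v\in D_{j+1}=T_w^+$. □

PROOF OF THEOREM 5. Start with the centers as singleton clusters. Apply Lemma 5 to the set $B$ of assigned nodes, add each $T_w$ to the cluster of $w$, and repeat. All nodes are assigned within $1+\log_2n$ rounds. Multiplying the bounds of Lemma 5 along the successive attachments gives $\rho_Q(v,c)\ge n^{-3(1+\log_2n)^2}$. Finally, $\mu(c)=1$. □

A polynomial loss is unavoidable when $k$ may grow with $n$. Take the complete bipartite graph $K_{2,k-1}$ with $k\ge 4$ and all edge probabilities $1/\sqrt{k-1}$. Putting the two hubs in one cluster and making all other nodes singletons shows that $\mathrm{OPT}^c_k\ge1-1/e$.

Any clustering with at most $k=n-1$ clusters has a cluster with two or more nodes. Either this cluster consists of the two hubs and is disconnected, or it contains a node of degree two, which has a present edge with probability at most $2/\sqrt{k-1}$. Hence $\mathrm{OPT}^s_k\le2/\sqrt{n-2}$.

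## 6. RELATED WORK

The model and the objective $KC$ are due to Ceccarello et al. [5], and Han et al. [13] improved the algorithms for it. Jin, Liu and Aggarwal [16] mine node sets whose induced subgraphs are connected with high probability. Their sets need not partition the graph.

The closest question we know of is connected $k$-center, introduced by Ge et al. [10]. There each cluster must be connected in a given graph, while distances come from a fixed metric. Drexler et al. [6] observe that merging overlapping clusters can lose a factor $\Omega(k)$. They avoid this by splitting clusters, and obtain an $O(\log^2k)$-approximation. In the distance $-\ln\Pr[u\sim v]$, our exponents become approximation factors. Theorems 3 and 4 then show that the factor $k$ cannot be avoided once distances are reliabilities measured inside the clusters.

Our switch adapts the style of reduction used for partitioning a graph into connected parts [15]. The two objectives are analogous to weak and strong diameter in graph decompositions; see Filtser [8]. Percolation on the cable was analyzed in [4] to exhibit a discontinuous phase transition. We have not found the partition property of Lemma 3 in earlier work.

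## 7. CONCLUSION

Requiring clusters to be reliable on their own can lower the $k$-center optimum from $q$ to $q^k$, and never lowers it below $180^{-k}q^{k^*}$. For odd $k$, this determines the exponent of the worst-case loss. It also determines the best polynomial-time approximation exponent for fixed odd $k\ge3$ with an oracle, unless P=NP.

Three gaps remain. For even $k$, the exponent lies between $k$ and $k+1$. The constant $180$ has not been optimized. As a function of $n$ alone, the worst ratio between the two optima lies between $\Omega(\sqrt n)$ and $2^{O(\log^3n)}$.
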